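\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Polynomial Extensions from Multiplier Expressions]
{Polynomial Extensions from Lagrange Multiplier Expressions in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the method of Nie, Wang, Ye and Zhong for bilevel polynomial optimization. The method has two separate ingredients: rational expressions for Lagrange multipliers, and polynomial extensions of lower level feasible points. We show that the first produces the second. For compact constraints, a polynomial extension exists between any two LICQ points of a lower level feasible set that are joined through MFCQ points. No convexity is needed, and nothing is assumed at other values of the upper level variable. This gives a convergence theorem with no hypothesis on the existence of extensions or on the value function. We also find an algebraic obstruction. For generic constraints, with at least two upper level variables and with lower level feasible sets that are either single points or connected and regular, we determine exactly which points survive all cuts. For one generic constraint we characterize polynomial extensions completely, and our sufficient condition for convergence is also necessary for the cuts to be exact for all objectives.
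\end{abstract}

\maketitle

\section{Introduction}

We consider the bilevel polynomial optimization problem
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
F^*:=\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\mathit{s.t.} & h_i(x,y)\ge 0\ (i=1,\ldots,l),\quad y\in S(x).
\end{array}\right.
\end{equation}
Here $S(x)$ is the set of minimizers of $f(x,\cdot)$ on
\[
Z(x):=\{z\in\re^p : g_j(x,z)\ge 0\ (j=1,\ldots,m)\},
\]
and $F,f,h_i,g_j$ are real polynomials. We write $u=(x,y)$ and put
\[
\mc{U}:=\{u: h(u)\ge 0,\ g(u)\ge 0\},\qquad
\mc{F}:=\{u\in\mc{U}: y\in S(x)\}.
\]
Let $X$ be the projection of $\mc{U}$ to $\re^n$. The sets $Z(x)$ with $x\in X$ are called the \emph{fibers}. Our standing assumptions are that $\mc{U}$ is nonempty and compact, and that $S(x)\neq\emptyset$ for $x\in X$.

A map $s:\mc{U}\to\re^p$ is \emph{feasible} if $s(x,y)\in Z(x)$ on $\mc{U}$. It \emph{fixes} $u=(x,y)$ if $s(u)=y$. A \emph{polynomial extension} of $\hat z\in Z(\hat x)$ at $\hat u=(\hat x,\hat y)\in\mc{U}$ is a feasible polynomial map $q$ with $q(\hat u)=\hat z$. Each feasible polynomial map gives a cut
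\begin{equation}\label{cut}
f(x,q(x,y))\ge f(x,y)
\end{equation}
that is valid on $\mc{F}$. Nie, Wang, Ye and Zhong \cite{NWYZ} solve \eqref{bop} by adding such cuts to a Karush-Kuhn-Tucker (KKT) relaxation. The multipliers in that relaxation are eliminated by a rational version of the Lagrange multiplier expressions (LMEs) of \cite{Nie19}. The existence of LMEs and the existence of polynomial extensions are two separate assumptions in \cite{NWYZ}. The convergence theorem there also assumes that the value function is continuous at the limit and that the chosen extensions are equicontinuous there.

LMEs can be obtained by linear algebra, but much less is known about extensions. Formulas for boxes, simplices and annuli are given in \cite{NWYZ}, and a formula for ellipsoids is given in \cite{HN}. When the constraints are linear in $z$, one can search for extensions by linear or semidefinite programming \cite{HN,NWYZ,NYZ}. When feasibility is required only on a finite KKT set, extensions exist by interpolation \cite[Theorem~4.2]{NTZ}. That case is typical for games, but not for bilevel problems. Hu and Nie \cite{HN} use extensions that depend on $x$ alone, and they describe the case of nonlinear constraints as mostly open. We know of no general existence theorem for nonconvex fibers.

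\subsection*{Contributions}

We ask whether the two assumptions of \cite{NWYZ} are related. \emph{Does a Lagrange multiplier expression produce polynomial extensions, and what happens where its denominators vanish?} To measure the strength of the cuts, we use the set
\[
\mc{C}:=\{u\in\mc{U}: \eqref{cut}\text{ holds for every feasible polynomial map } q\}\supseteq\mc{F}.
\]

The first observation is that the rows of an LME matrix are vector fields. A combination of them pushes $y$ into the interior of $Z(x)$ wherever the denominators are nonzero, and it preserves feasibility everywhere else. This leads to the following results. LICQ and MFCQ stand for the linear independence and the Mangasarian-Fromovitz constraint qualifications.

\begin{itemize}
\item \emph{Existence.} We define a set $\mc{R}\subseteq\mc{U}$ that lies in the zero set of the product of the LME denominators. Let $\hat u\notin\mc{R}$, and let $\hat y$ and $\hat z$ be joined in $Z(\hat x)$ through MFCQ points. Then a polynomial extension exists if and only if a first order condition holds. The condition is automatic if the LICQ holds at $\hat z$ (Theorem~\ref{thm:exist}).

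\item \emph{Convergence.} Suppose the fibers are uniformly bounded, and each is a single point or is connected and satisfies the LICQ. Then all extensions exist, and the method converges when extensions of nearly minimal size are used (Theorem~\ref{thm:conv}).

\item \emph{The points that no cut removes.} Let $n\ge2$ and let $(g,h)$ be generic. Suppose each fiber is a single point or is connected and satisfies the MFCQ. Then $\mc{C}=\mc{F}\cup\mc{R}$ for every $f$, and $\mc{R}$ is the Zariski closure in $\mc{U}$ of the one-point fibers (Theorem~\ref{thm:closure}). So the cuts fail only where the multiplier expressions degenerate. They do fail there, even when $\mc{U}$ is a half ball (Example~\ref{ex:half}).

\item \emph{One generic constraint.} Let $n\ge2$ and $\mc{U}=\{g\ge0\}$ for one generic polynomial $g$ of degree at least three, with no assumption on the fibers. A polynomial extension exists if and only if there is a $C^1$ extension that fixes all points where the LICQ fails (Theorem~\ref{thm:one}). Moreover, $\mc{C}=\mc{F}$ for all $f$ exactly when the hypothesis of our convergence theorem holds (Corollary~\ref{cor:iff}).
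\end{itemize}

The formulas cited above depend essentially on $x$ alone. Our extensions must depend on $y$, since there may be no continuous selection of $Z(x)$ at all (Example~\ref{ex:torus}).

Pushing a set into its interior before approximating is a known device. Carbone and Fernando \cite{CF} use it for Nash maps into manifolds with corners. Polynomial approximation with interpolation is used in \cite{FU} to draw paths in semialgebraic sets. Our maps have to preserve $x$, and a fiber can have empty interior, so a uniform push is in general impossible. The LME tells us how fast the push has to vanish.

Section~\ref{sc:pre} collects definitions and tools. Section~\ref{sc:ext} constructs the extensions and proves convergence. Section~\ref{sc:gen} treats generic constraints. Examples are in Section~\ref{sc:ex}, and Section~\ref{sc:con} discusses what remains open.

\section{Preliminaries}\label{sc:pre}

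\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\mathbf{1}$ is the vector of ones. The gradient in the second block of variables is $\nabla_z$, also when it is evaluated at $(x,y)$. The full gradient is $\nabla$. The active set at $(x,z)$ is $\mc{A}(x,z):=\{j: g_j(x,z)=0\}$. A $C^1$ map on $\mc{U}$ is the restriction of a $C^1$ map on $\re^{n+p}$. The letters $c$ and $C$ denote positive constants, which may change from line to line.

\subsection{Constraint qualifications}

Constraint qualifications always refer to the lower level. The LICQ holds at $z\in Z(x)$ if the vectors $\nabla_z g_j(x,z)$, $j\in\mc{A}(x,z)$, are linearly independent. The MFCQ holds if some vector $\xi$ has positive inner product with each of them. By Gordan's theorem, it fails exactly when a nontrivial nonnegative combination of them is zero. Put
\[
Z^\circ(x):=\{z: g(x,z)>0\},\qquad
Z^{\rm r}(x):=\{z\in Z(x):\text{the MFCQ holds at }z\}.
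\]

\begin{lemma}\label{lem:comp}
Each point of $Z^{\rm r}(x)$ lies in the closure of exactly one connected component of $Z^\circ(x)$. This component is the same for all points of a connected subset of $Z^{\rm r}(x)$.
\end{lemma}

\begin{proof}
Let $\xi$ be an MFCQ vector at $z_0$. There are $t_0>0$ and an open ball $B$ around $z_0$ such that $B+t_0\xi\subseteq Z^\circ(x)$, and $z+t\xi\in Z^\circ(x)$ for $z\in B\cap Z(x)$ and $0<t\le t_0$. Let $O$ be the component containing $B+t_0\xi$. Then $B\cap Z^\circ(x)\subseteq O$ and $B\cap Z(x)\subseteq\overline{O}$. So the component is unique, and it is a locally constant function of the point.
\end{proof}

\subsection{Lagrange multiplier expressions}

Consider the $(p+m)\times m$ matrix
\[
G(u):=\begin{bmatrix}\nabla_z g_1(u)\ \cdots\ \nabla_z g_m(u)\\ \operatorname{diag}[g(u)]\end{bmatrix}.
\]
An LME is a polynomial identity $WG=\operatorname{diag}[d]$. At a KKT point, the multipliers satisfy $d_j\lambda_j=\phi_j$, where $\phi:=W(\nabla_zf^T,0)^T$. A universal choice from \cite{NWYZ} is
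\begin{equation}\label{canon}
H:=G^TG,\qquad W:=\operatorname{adj}(H)G^T,\qquad d:=(\det H)\mathbf{1}.
\end{equation}

For a nonempty set $J\subseteq[m]$, define the algebraic set
\[
\Sigma_J:=\{u\in\cpx^{n+p}: g_j(u)=0\ (j\in J),\ \ \nabla_zg_j(u)\ (j\in J)\text{ are linearly dependent}\}.
\]
The union of these sets is the locus where $\operatorname{rank}G<m$. We call $J$ \emph{blocking} if there are $u\in\mc{U}$ and $0\ne\lambda\in\re_+^J$ such that $J\subseteq\mc{A}(u)$ and $\sum_{j\in J}\lambda_j\nabla_zg_j(u)=0$. Define
\begin{equation}\label{def:R}
\mc{R}:=\mc{U}\cap\bigcup_{J\text{ blocking}}\Sigma_J .
\end{equation}
Let $\mc{B}$ and $\Sigma$ be the subsets of $\mc{U}$ where the MFCQ and the LICQ fail, respectively. For every LME,
\begin{equation}\label{chain}
\mc{B}\subseteq\mc{R}\subseteq\Sigma\subseteq\{u\in\mc{U}: d_1(u)\cdots d_m(u)=0\}.
\end{equation}
The last inclusion is an equality for \eqref{canon}. In general, $\Sigma$ cannot be removed by a small perturbation of the data \cite{JHHZ}.

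\subsection{The exchange method}

The following is \cite[Algorithm~3.3]{NWYZ}, with a free choice of the initial relaxation.

\begin{alg}\label{alg}
Choose a closed set $\mc{U}_0$ with $\mc{F}\subseteq\mc{U}_0\subseteq\mc{U}$. For $k=0,1,\ldots$, do the following.
\begin{itemize}
\item[Step 1] If $\mc{U}_k=\emptyset$, stop: \eqref{bop} is infeasible. Otherwise find a minimizer $u^{(k)}=(x^{(k)},y^{(k)})$ of $F$ on $\mc{U}_k$.
\item[Step 2] If $u^{(k)}\in\mc{F}$, stop: it is optimal. Otherwise find $z^{(k)}\in S(x^{(k)})$.
\item[Step 3] Choose a polynomial extension $q^{(k)}$ of $z^{(k)}$ at $u^{(k)}$. Obtain $\mc{U}_{k+1}$ from $\mc{U}_k$ by adding the cut \eqref{cut} for $q^{(k)}$.
\end{itemize}
\end{alg}

In \cite{NWYZ}, the set $\mc{U}_0$ is obtained by substituting $\lambda_j=\phi_j/d_j$ in the KKT system and clearing denominators. It contains all KKT points in $\mc{U}$. For the choice \eqref{canon} it also contains $\Sigma$. Indeed, $WW^T=(\det H)\operatorname{adj}(H)$, so $W$, $\phi$ and $d$ all vanish on $\Sigma$.

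\subsection{Genericity}\label{ssc:ag}

A property of polynomials of prescribed degrees is \emph{generic} if it holds for all coefficient vectors outside a proper algebraic subset. We use the algebraic form of Sard's theorem and three further standard facts.
\begin{itemize}
\item[(A1)] (Bertini's theorem \cite[Th\'eor\`eme~6.3]{Jou}.) Let $Y$ be an irreducible complex variety, and let $\varphi:Y\to\cpx^N$ be a morphism whose image has dimension at least two. Then the preimage of a generic affine hyperplane is irreducible.
\item[(A2)] In an algebraic family of complex algebraic sets, the parameters of the irreducible members form a constructible set \cite[Th\'eor\`eme~9.7.7]{EGA}.
\item[(A3)] A semialgebraic set and its Zariski closure have the same dimension \cite[Section~2.8]{BCR}.
\end{itemize}

\section{Construction of polynomial extensions}\label{sc:ext}

This section makes no genericity assumption. In particular, the upper level constraints may include equations, written as pairs of inequalities.

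\subsection{Inward maps from multiplier expressions}

\begin{lemma}\label{lem:push}
Let $\hat u\in\mc{U}\setminus\mc{R}$. There are a polynomial $D$ with $D(\hat u)=1$, a polynomial vector $V$, and constants $c,\eps_0>0$ such that $P_\eps(u):=y+\eps D(u)V(u)$ satisfies
\begin{equation}\label{push}
g_j(x,P_\eps(u))\ge c\,\eps D(u)^2\qquad(u\in\mc{U},\ j\in[m],\ 0<\eps\le\eps_0).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $D$ with $D(\hat u)\ne0$, and a polynomial vector $t$ that is positive on $\mc{U}$, such that $Dt^T$ is a polynomial combination of the rows of $G$. After scaling we have $D(\hat u)=1$, and the combination reads
\[
V^T\nabla_zg_j+b_jg_j=Dt_j\qquad(j\in[m]).
\]
Taylor's formula then gives, uniformly on $\mc{U}$,
\[
g_j(x,P_\eps(u))=(1-\eps Db_j)g_j+\eps D^2t_j+O(\eps^2D^2).
\]
This implies \eqref{push} for small $\eps_0$.

If $\hat u\notin\Sigma$, take an LME whose denominators are nonzero at $\hat u$, and put $D:=d_1\cdots d_m$. Then $(D/d_1,\ldots,D/d_m)WG=D\mathbf{1}^T$, and we are done.

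Now let $\hat u\in\Sigma\setminus\mc{R}$, and put $I:=\mc{A}(\hat u)$. Let $\Sigma'$ be the union of the sets $\Sigma_J$ that contain $\hat u$, and let $\Sigma''$ be the union of the others.

Take $u\in\Sigma'\cap\mc{U}$, say $u,\hat u\in\Sigma_J$. The set $J_1:=I\cap\mc{A}(u)$ contains $J$, so $\hat u\in\Sigma_{J_1}$. Hence $J_1$ is not blocking. By Gordan's theorem, some $\xi$ satisfies $\xi^T\nabla_zg_j(u)>0$ for $j\in J_1$. For a large number $\mu$, the inequalities
\[
\tau_j:=\xi^T\nabla_zg_j+\mu g_j>0\qquad(j\in I)
\]
hold near $u$. They are strict, and they are linear in $(\xi,\mu)$. By a partition of unity and the Weierstrass theorem, there are polynomial $\xi$ and $\mu$ for which they hold on all of $\Sigma'\cap\mc{U}$. Put $\tau_j:=1$ for $j\notin I$, and $\pi:=\prod_{j\notin I}g_j$. For every $j\in[m]$, the polynomial $\pi\tau_j-\pi\xi^T\nabla_zg_j$ is divisible by $g_j$. So $\pi\tau^T$ is a polynomial combination of the rows of $G$.

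The sets $\Sigma'$ and $\Sigma''$ are defined by real polynomials. Let $\gamma$ be the sum of the squares of real defining polynomials of $\Sigma'$. Let $\beta$ be a real polynomial that vanishes on $\Sigma''$ but not at $\hat u$. Then $\beta\gamma$ vanishes at all common complex zeros of the maximal minors of $G$. By the Nullstellensatz, a power $(\beta\gamma)^N$ with $N\ge1$ lies in the ideal of these minors. As in \cite{Nie19}, Cramer's rule turns this into an LME
\[
WG=(\beta\gamma)^NI_m .
\]
Since $\gamma>0$ on $\mc{U}\setminus\Sigma'$, the vector $t:=\tau+M\gamma^N\mathbf{1}$ is positive on $\mc{U}$ for large $M$. With $D:=\pi\beta^N$ we have $D(\hat u)\ne0$ and
\[
Dt^T=\beta^N(\pi\tau^T)+M\pi\,\mathbf{1}^TWG .
\]
This is a polynomial combination of the rows of $G$.
\end{proof}

\subsection{The existence theorem}

For $\hat u\in\mc{U}$, consider the convex cone
\[
\mc{N}:=\{\nu\in\re^{n+p}: \text{for some }M,\ \ \nu^T(u-\hat u)\ge-M\|u-\hat u\|^2\text{ on }\mc{U}\}
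\]
and the subspace $\mc{T}:=\mc{N}^\perp$. If the full gradients of the constraints $g_j,h_i$ that are active at $\hat u$ are independent, then $\mc{T}$ is their orthogonal complement. We call a pair $(u',z')$ \emph{admissible} if $u'=(x',y')\in\mc{U}$ and $z'\in Z(x')$.

\begin{theorem}\label{thm:exist}
Let $\hat u=(\hat x,\hat y)\in\mc{U}\setminus\mc{R}$, and let $\hat z$ lie in the connected component of $Z^{\rm r}(\hat x)$ that contains $\hat y$.
\begin{itemize}
\item[(i)] The point $\hat z$ has a polynomial extension at $\hat u$ if and only if, for every $(\dot x,\dot y)\in\mc{T}$, there is $\dot z\in\re^p$ with
\begin{equation}\label{first}
\nabla g_j(\hat x,\hat z)^T(\dot x,\dot z)=0\qquad(j\in\mc{A}(\hat x,\hat z)).
\end{equation}
\item[(ii)] If the LICQ holds at $\hat z$, then all admissible pairs in a neighborhood of $(\hat u,\hat z)$ have polynomial extensions, with uniformly bounded degrees and coefficients.
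\end{itemize}
\end{theorem}

By \eqref{chain}, the hypothesis $\hat u\notin\mc{R}$ holds whenever the denominators of some LME are nonzero at $\hat u$.

\begin{proof}
Put $\hat J:=\mc{A}(\hat x,\hat z)$. Let $q$ be a polynomial extension, and let $j\in\hat J$. The polynomial $g_j(x,q(u))$ is nonnegative on $\mc{U}$ and zero at $\hat u$, so its gradient at $\hat u$ lies in $\mc{N}$. Thus the derivative of $q$ at $\hat u$ in the direction $(\dot x,\dot y)\in\mc{T}$ solves \eqref{first}. This proves necessity in (i).

We prove sufficiency in (i) together with (ii). Let $\hat\omega:=(\hat u,\hat z)$. For (i), put $\Omega:=\{\hat\omega\}$. For (ii), let $\Omega$ be a small compact neighborhood of $\hat\omega$ in the set of admissible pairs. We write $\omega=(u',z')\in\Omega$ and $r:=\|u-u'\|$. Choose $\xi$ with $\xi^T\nabla_zg_j(\hat x,\hat z)>1$ for $j\in\hat J$.

\smallskip\noindent
\emph{Step 1: a local extension.} We claim that there are matrices $L_\omega$, continuous in $\omega$, and a constant $M\geq 0$ such that
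\begin{equation}\label{lin}
g_j\big(x,z'+L_\omega(u-u')\big)\ge-Mr^2\qquad(u\in\mc{U},\ \omega\in\Omega,\ j\in\hat J).
\end{equation}

In case (ii), the LICQ lets us solve $\nabla g_j(x',z')^T(\dot x,L_\omega\dot u)=0$ for all $\dot u=(\dot x,\dot y)$ and $j\in\hat J$, continuously in $\omega$. Then \eqref{lin} follows from Taylor's formula and $g_j(x',z')\ge0$.

In case (i), choose a matrix $L^0$ such that $\dot z=L^0\dot u$ solves \eqref{first} for $\dot u\in\mc{T}$. Define $\ell_j$ by $\ell_j^T\dot u=\nabla g_j(\hat x,\hat z)^T(\dot x,L^0\dot u)$. For $j\in\hat J$ we have $\ell_j\in\mc{T}^\perp=\operatorname{span}\mc{N}$. Let $\nu$ be in the relative interior of $\mc{N}$. For large $K$, all the vectors $\ell_j+K(\xi^T\nabla_zg_j(\hat x,\hat z))\nu$ lie in $\mc{N}$. So \eqref{lin} holds for $L_{\hat\omega}:=L^0+K\xi\nu^T$.

Now put
\[
\sigma_\omega(u):=z'+L_\omega(u-u')+(M+1)r^2\xi .
\]
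If $t_0>0$, $\delta>0$ and $\Omega$ are small enough, then
\begin{equation}\label{loc}
g_j(x,\sigma_\omega(u)+t\xi)\ge r^2+t
\end{equation}
for all $j\in[m]$, $0\le t\le t_0$, $\omega\in\Omega$, and $u\in\mc{U}$ with $\|u-\hat u\|\le2\delta$. For $j\in\hat J$ this follows from \eqref{lin} and the choice of $\xi$. For $j\notin\hat J$ it follows from $g_j(\hat x,\hat z)>0$.

\smallskip\noindent
\emph{Step 2: a continuous extension.} Take $D$ and $P_\eps$ from Lemma~\ref{lem:push}, and put $P:=P_{\eps_0}$. The segments $\hat z+t\xi$ $(0<t\le t_0)$ and $P_\eps(\hat u)$ $(0<\eps\le\eps_0)$ lie in $Z^\circ(\hat x)$. They approach $\hat z$ and $\hat y$, respectively. By Lemma~\ref{lem:comp} they lie in the same component of this open set. So there is a path $\zeta:[0,1]\to Z^\circ(\hat x)$ from $\hat z+t_0\xi$ to $P(\hat u)$. Define
\[
\Gamma_\omega(u,\theta):=
\begin{cases}
\sigma_\omega(u)+(1+\theta)t_0\xi, & -1\le\theta\le0,\\
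\zeta(\theta)+(1-\theta)(\sigma_\omega(u)-\hat z)+\theta(P(u)-P(\hat u)), & \phantom{-}0\le\theta\le1 .
\end{cases}
\]
This is a homotopy from $\sigma_\omega$ to $P$. Decrease $\delta$, and then $\Omega$, so that the following hold.
\begin{itemize}
\item $D(u)\ge1/2$ for $\|u-\hat u\|\le2\delta$, and $\|u'-\hat u\|\le\delta/2$ on $\Omega$.
\item $g_j(x,\Gamma_\omega(u,\theta))\ge r^2$ for all $j,\theta,\omega$ and all $u\in\mc{U}$ with $\|u-\hat u\|\le2\delta$.
\end{itemize}
The second property follows from \eqref{loc} for $\theta\le0$. For $\theta\ge0$ it can be arranged because each $g_j(\hat x,\zeta(\cdot))$ has a positive minimum.

Choose a continuous function $\theta(u)\in[-1,1]$ that equals $-1$ for $\|u-\hat u\|\le\delta$ and equals $1$ for $\|u-\hat u\|\ge2\delta$. Put
\[
s_\omega(u):=\Gamma_\omega(u,\theta(u)),\qquad E_\omega(u):=D(u)^2r^2 .
\]
Since $D$ and $r$ are bounded on $\mc{U}$, the second property and \eqref{push} give $c_1>0$ with
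\begin{equation}\label{margin}
g_j(x,s_\omega(u))\ge c_1E_\omega(u)\qquad(u\in\mc{U},\ \omega\in\Omega,\ j\in[m]).
\end{equation}

\smallskip\noindent
\emph{Step 3: a polynomial extension.} Let $\chi(t):=10t^3-15t^4+6t^5$. Then $\chi$ has a triple zero at $0$, and $1-\chi$ has a triple zero at $1$. Define the polynomial map
\[
q^0_\omega:=P+\chi\big(D/D(u')\big)\,(\sigma_\omega-P).
\]
We have $s_\omega=q^0_\omega$ at the zeros of $E_\omega$. Put $w_\omega:=0$ at these zeros, and $w_\omega:=(s_\omega-q^0_\omega)/E_\omega$ elsewhere.

The function $w_\omega(u)$ is jointly continuous on $\Omega\times\mc{U}$. Indeed, near a zero of $D$ we have $s_\omega=P$ and $r\ge\delta$, so $w_\omega=O(|D|)$. Near a point with $u=u'$ we have $s_\omega=\sigma_\omega$ and $D\ge1/2$, so $w_\omega=O(r)$.

Given $0<\eta\le 1$, choose a polynomial vector $\tilde w$ within $\eta/2$ of $w_{\hat\omega}$ on $\mc{U}$. It is within $\eta$ of $w_\omega$ for all $\omega\in\Omega$ near $\hat\omega$. For such $\omega$, the polynomial map
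\[
q_\omega:=q^0_\omega+E_\omega\tilde w
\]
satisfies $q_\omega(u')=z'$ and $\|q_\omega-s_\omega\|\le\eta E_\omega$ on $\mc{U}$. By \eqref{margin},
\[
g_j(x,q_\omega(u))\ge(c_1-C\eta)E_\omega(u),
\]
where $C$ is a Lipschitz constant independent of $\eta$. So $q_\omega$ is feasible once $\eta$ is small. Its degree is bounded independently of $\omega$, and its coefficients are continuous in $\omega$.
\end{proof}

Condition \eqref{first} can fail. For the constraints $(z-x,\,z+x,\,1-z)\ge0$ with $\hat u=(0,1)$ and $\hat z=0$, an extension would satisfy $q(x,1)\ge|x|$ near $x=0$ and $q(0,1)=0$. Examples~\ref{ex:half} and \ref{ex:two} show that neither hypothesis of the theorem can be dropped.

\subsection{Convergence analysis}

Define the \emph{size} of a polynomial map to be its degree plus the largest absolute value of its coefficients. The zero map has size zero.

\begin{theorem}\label{thm:conv}
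Suppose the fibers lie in a common bounded set, and
\begin{equation}\label{L}
\text{each fiber is a single point, or is connected and satisfies the LICQ everywhere.}
\end{equation}
Then every admissible pair has a polynomial extension. In Algorithm~\ref{alg}, choose each $q^{(k)}$ so that its size exceeds the infimum of the possible sizes by at most one. If the algorithm does not stop, then every accumulation point of $\{u^{(k)}\}$ is a global minimizer of \eqref{bop}.
\end{theorem}

\begin{proof}
For a one-point fiber, take $q=y$. For the other fibers, use Theorem~\ref{thm:exist}(ii).

Let $u^*$ be an accumulation point, and pass to a subsequence with $(u^{(k)},z^{(k)})\to(u^*,z^*)$. The limit is admissible. Since $\mc{F}\subseteq\mc{U}_k$ for all $k$, we have $F(u^*)\le\inf_{\mc{F}}F$. It remains to show that $u^*\in\mc{F}$. This is clear if $Z(x^*)$ is a single point.

Otherwise, Theorem~\ref{thm:exist}(ii) at $(u^*,z^*)$ bounds the sizes of the $q^{(k)}$ along the subsequence. These maps are therefore uniformly Lipschitz on $\mc{U}$, and $q^{(k)}(u^*)\to z^*$. The point $u^*$ lies in all the closed nested sets $\mc{U}_k$, so $f(x^*,q^{(k)}(u^*))\ge f(u^*)$. Hence $f(x^*,z^*)\ge f(u^*)$.

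Finally, let $z\in Z(x^*)$, and let $q$ be a polynomial extension of $z$ at $u^*$. Then $f(x^{(k)},q(u^{(k)}))\ge f(x^{(k)},z^{(k)})$. In the limit, $f(x^*,z)\ge f(x^*,z^*)\ge f(u^*)$. Thus $y^*\in S(x^*)$.
\end{proof}

\section{Generic constraints}\label{sc:gen}

In this section $n\ge2$, and we prescribe degrees $\deg g_j\ge2$ and $\deg h_i\ge1$. The objectives $F$ and $f$ are arbitrary.

\subsection{The degeneracy varieties}

The set $\Sigma_J$ is the projection of
\[
Y_J:=\Big\{(u,\lambda)\in\cpx^{n+p}\times\mathbb{P}(\cpx^J):\ g_j(u)=0\ (j\in J),\ \ \sum_{j\in J}\lambda_j\nabla_zg_j(u)=0\Big\}.
\]
In the chart $\lambda_k=1$, we refer to $\lambda_j$ $(j\in J\setminus\{k\})$, $g_i$ $(i\notin J)$ and $h_1,\ldots,h_l$ as the \emph{side functions}.

\begin{lemma}\label{lem:gen}
For generic $(g,h)$, the following hold whenever $1\le|J|\le p+1$.
\begin{itemize}
\item[(a)] At each point of $Y_J$ in each chart, the $|J|+p$ defining equations and the vanishing side functions have independent differentials. In particular, $Y_J$ is smooth of dimension $n-1$.
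\item[(b)] The variety $Y_J$ is irreducible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a chart $\lambda_k=1$ and a subset of the side functions. Regard these functions and the defining equations as one map of $u$, $\lambda$ and the coefficients of $(g,h)$. This map is a submersion. Indeed, the $\lambda_j$ are coordinates. The coefficients of $z_1,\ldots,z_p$ in $g_k$ move the gradient equations freely, without changing $\lambda$. The constant terms move the values of the $g_i$ and $h_i$ freely, without changing anything else. By Sard's theorem, zero is a regular value for generic fixed coefficients.

(b) Let $J=[r]$. By (a), the chart $\lambda_1=1$ is dense in $Y_J$, so we work in that chart. Put $\mc{L}:=g_1+\sum_{j=2}^r\lambda_jg_j$, and list the equations as
\[
(e_1,\ldots,e_{p+r}):=(\partial_{z_1}\mc{L},\ldots,\partial_{z_p}\mc{L},\ g_2,\ldots,g_r,\ g_1).
\]
Let $\mc{O}$ be the set of complex tuples $(g_1,\ldots,g_r)$ for which the square system $e_1=\cdots=e_{p+r-1}=0$ has a nonsingular solution $(z,\lambda_2,\ldots,\lambda_r)$ at $x=0$. It is open in the Euclidean topology. It contains $(z^Tz,z_1,\ldots,z_{r-1})$, so it is nonempty.

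We can add any affine function $\ell(x)$ to $e_i$ without changing $e_1,\ldots,e_{i-1}$. For $i\le p$, add $z_i\ell(x)$ to $g_1$. For $i>p$, add $\ell(x)$ to the relevant $g_j$.

Take a tuple in $\mc{O}$ for which $Y:=\{e_1=\cdots=e_{i-1}=0\}$ is irreducible. This is automatic for $i=1$. By the implicit function theorem, the projection of $Y$ to $\cpx^n$ contains a neighborhood of $0$. So the image of $Y$ under $(x,e_i)$ has dimension at least $n\ge2$. By (A1), the set $Y\cap\{e_i+\ell(x)=0\}$ is irreducible for generic $\ell$. We may take $\ell$ arbitrarily small, so that the tuple stays in $\mc{O}$.

Doing this for $i=1,\ldots,p+r$ shows that the tuples with an irreducible solution set are dense in $\mc{O}$. They form a constructible set by (A2), so they contain a nonempty Zariski open set.
\end{proof}

\subsection{The points that survive all cuts}

\begin{theorem}\label{thm:closure}
For generic $(g,h)$, the set $\mc{R}$ is the intersection of $\mc{U}$ with the Zariski closure of $\mc{B}$. Suppose in addition that
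\begin{equation}\label{M}
\text{each fiber is a single point, or is connected and satisfies the MFCQ everywhere.}
\end{equation}
Then $\mc{R}$ is the set of points fixed by all feasible polynomial maps, and for every $f$,
\[
\mc{C}=\mc{F}\cup\mc{R}.
\]
\end{theorem}

Condition \eqref{M} holds, for instance, whenever all $g_j$ are strictly concave in $z$. In that case a fiber with two points satisfies Slater's condition.

\begin{proof}
The union in \eqref{def:R} is Zariski closed and contains $\mc{B}$. Conversely, let $J$ be blocking. We show that $\Sigma_J$ lies in the Zariski closure of $\mc{B}$. If $|J|>p+1$, Carath\'eodory's theorem gives a blocking subset $J'$ with exactly $p+1$ elements. Any $p+1$ vectors in $\cpx^p$ are dependent, so $\Sigma_J\subseteq\Sigma_{J'}$. We may therefore assume $|J|\le p+1$.

Since $J$ is blocking, in some chart $Y_J$ has a real point at which all side functions are nonnegative. By Lemma~\ref{lem:gen}(a), they are all positive on a nonempty open subset of the real $(n-1)$-dimensional manifold $Y_J(\re)$. This subset projects into $\mc{B}$. By Lemma~\ref{lem:gen}(b) and (A3), it is Zariski dense in $Y_J$. So a polynomial that vanishes on $\mc{B}$ vanishes on $\Sigma_J$. This proves the first statement.

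Now assume \eqref{M}. At $u\in\mc{B}$ we have $Z(x)=\{y\}$. So, for a feasible polynomial map $q$, the vector $q(u)-y$ vanishes on $\mc{B}$, and hence on $\mc{R}$. In particular, $\mc{F}\cup\mc{R}\subseteq\mc{C}$.

Let $\hat u\in\mc{U}\setminus\mc{R}$. The MFCQ holds at $\hat y$, so $Z(\hat x)$ is not a single point. Thus $Z(\hat x)=Z^{\rm r}(\hat x)$ is connected, and $Z^\circ(\hat x)$ is dense in it by Lemma~\ref{lem:comp}. By Theorem~\ref{thm:exist}, every $\hat z\in Z^\circ(\hat x)$ has a polynomial extension at $\hat u$. So some feasible polynomial map does not fix $\hat u$. If also $\hat u\notin\mc{F}$, we can choose $\hat z$ with $f(\hat x,\hat z)<f(\hat u)$. Hence $\hat u\notin\mc{C}$.
\end{proof}

\begin{cor}
Let $(g,h)$ be generic and satisfy \eqref{M}. The supremum of the lower bounds obtained by adding finitely many cuts \eqref{cut} to $\mc{U}_0$ is
\[
\min\{F(u): u\in\mc{F}\cup(\mc{R}\cap\mc{U}_0)\}.
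\]
For the relaxation given by \eqref{canon}, it is the minimum of $F$ on $\mc{F}\cup\mc{R}$.
\end{cor}

\begin{proof}
The set in the formula is $\mc{C}\cap\mc{U}_0$, so no bound exceeds the minimum. If $a$ is smaller than the minimum, the compact set $\mc{U}_0\cap\{F\le a\}$ misses $\mc{C}$. Each cut removes an open set, so finitely many cuts remove all of it. For \eqref{canon} we have $\mc{R}\subseteq\Sigma\subseteq\mc{U}_0$.
\end{proof}

\subsection{One constraint with arbitrary fibers}

We now take $m=1$ and no upper level constraints. Thus $\mc{U}=\{g\ge0\}$, and
\[
\Sigma=\{u\in\re^{n+p}:\Phi(u)=0\},\qquad\text{where }\Phi:=(g,\nabla_zg).
\]
The fibers may be disconnected or singular. A generic $g$ of degree at least three has the following properties.
\begin{itemize}
\item[(G1)] We have $\nabla g\ne0$ on $\{g=0\}$. Hence $\nabla_xg\ne0$ on $\Sigma$.
\item[(G2)] The map $\Phi$ is a submersion at its zeros, and its complex zero set is irreducible of dimension $n-1$.
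\item[(G3)] The set of $x$ over which $\Sigma$ has two or more points has dimension at most $n-2$.
\end{itemize}
Property (G1) follows from Sard's theorem, and (G2) is Lemma~\ref{lem:gen}. For (G3), note that a cubic in $z$ can have arbitrary values and gradients at two distinct points. So, for $y\ne y'$, the equations $\Phi(x,y)=\Phi(x,y')=0$ are $2p+2$ independent linear conditions on $g$. For generic $g$, their solutions $(x,y,y')$ with $y\neq y'$ form a set of dimension at most $(n+2p)-(2p+2)$.

\begin{theorem}\label{thm:one}
Let $\mc{U}=\{g\ge0\}$, where $g$ satisfies {\rm(G1)--(G3)}.
\begin{itemize}
\item[(i)] Every feasible polynomial map fixes every point of $\Sigma$.
\item[(ii)] A feasible $C^1$ map is a uniform limit of feasible polynomial maps if and only if it fixes every point of $\Sigma$.
\item[(iii)] A point $\hat z\in Z(\hat x)$ has a polynomial extension at $\hat u$ if and only if $s(\hat u)=\hat z$ for some feasible $C^1$ map $s$ that fixes every point of $\Sigma$.
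\end{itemize}
\end{theorem}

The proof uses the LME with $W=(\nabla_zg^T,1)$. Its denominator is
\[
\rho:=g+\|\nabla_zg\|^2 .
\]
On $\mc{U}$, this is nonnegative and vanishes exactly on $\Sigma$. For all small $t>0$, Taylor's formula gives
\begin{equation}\label{push1}
g\big(x,y+t\nabla_zg(u)\big)\ge g(u)+\tfrac t2\|\nabla_zg(u)\|^2\ge\tfrac t2\rho(u)\qquad(u\in\mc{U}).
\end{equation}
The key point is that a feasible Lipschitz map can decrease the denominator only by a bounded factor.

\begin{lemma}\label{lem:rho}
Assume {\rm(G1)}. For every feasible Lipschitz map $s$, there is a constant $C$ such that $\rho(u)\le C\rho(x,s(u))$ on $\mc{U}$.
\end{lemma}

\begin{proof}
Let $z:=s(u)$, $a:=\sqrt{\rho(u)}$ and $b:=\sqrt{\rho(x,z)}$. Note that $(x,z)\in\mc{U}$. Since $a$ is bounded, it suffices to treat small $b$. By (G1) and compactness, we may then assume $\|\nabla_xg(x,z)\|\ge c_0$ for a fixed $c_0>0$. Let $\nu$ be the unit vector in the direction of $\nabla_xg(x,z)$. For small $t>0$, put
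\[
y':=y+t\nabla_zg(u),\qquad x':=x-\kappa ta^2\nu ,
\]
where $1/(2\kappa)$ is a Lipschitz constant of $g$ on a large ball. By \eqref{push1}, $g(x',y')\ge0$. So $u':=(x',y')\in\mc{U}$, and $z':=s(u')$ lies in $Z(x')$. Both $\|x'-x\|$ and $\|z'-z\|$ are at most $Cta$. Expanding $g$ at $(x,z)$, we get
\[
0\le g(x',z')\le b^2-c_0\kappa ta^2+Ctab+Ct^2a^2,
\]
with $C$ independent of $u$ and $t$. Fix $t$ so small that $Ct\le c_0\kappa/2$. Then $\frac12c_0\kappa ta^2\le b^2+Ctab$, so $a$ is at most a constant multiple of $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) By (G1), the compact set $X$ has nonempty interior. So its boundary has dimension $n-1$. If $x\in\partial X$, then $g(x,\cdot)\le0$ everywhere, so $\{x\}\times Z(x)\subseteq\Sigma$. By (G3), the points $u\in\Sigma$ with $Z(x)=\{y\}$ form a semialgebraic set of dimension $n-1$. By (G2) and (A3), this set is Zariski dense in the zero set of $\Phi$. For a feasible polynomial map $q$, the vector $q(u)-y$ vanishes on it, and hence on $\Sigma$.

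(ii) Necessity follows from (i). Let $s$ be a feasible $C^1$ map that fixes $\Sigma$. For a small $t>0$, put
\[
s_t(u):=s(u)+t\nabla_zg(x,s(u)).
\]
This map is $C^1$, fixes $\Sigma$, and is uniformly close to $s$. By \eqref{push1} and Lemma~\ref{lem:rho}, there is $c>0$ with
\begin{equation}\label{margin1}
g(x,s_t(u))\ge c\,\rho(u)\qquad(u\in\mc{U}).
\end{equation}

We can write $s_t(u)-y=A(u)\Phi(u)$ with a continuous matrix $A$. Indeed, near a point of $\Sigma$, the entries of $\Phi$ are part of a coordinate system by (G2). There $A$ is obtained by integrating the first derivatives of $s_t-y$ in these coordinates. Away from $\Sigma$, take $A=(s_t-y)\Phi^T/\|\Phi\|^2$. A partition of unity combines these choices.

Let $0<\eta\le1$. Choose a polynomial matrix $\tilde A$ within $\eta$ of $A$ on $\mc{U}$, and put $q:=y+\tilde A\Phi$. On $\mc{U}$ we have
\[
\|q-s_t\|\le\eta\|\Phi\|,\qquad \|\nabla_zg(x,s_t)\|\le C\|\Phi\|,\qquad \|\Phi\|^2\le C\rho ,
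\]
with $C$ independent of $\eta$. The middle inequality holds because $\|s_t-y\|\le C\|\Phi\|$. Taylor's formula and \eqref{margin1} give $g(x,q(u))\ge(c-C\eta)\rho(u)$. So $q$ is feasible for small $\eta$. Taking first $t$ and then $\eta$ small makes $q$ as close to $s$ as we wish.

(iii) Necessity follows from (i). Conversely, let $s$ be given. If $\hat u\in\Sigma$, then $\hat z=\hat y$, and we take $q=y$. Otherwise, Lemma~\ref{lem:rho} shows that the LICQ holds at $\hat z$. So $\hat z$ has a connected neighborhood in $Z(\hat x)$ consisting of LICQ points. By (ii), there is a feasible polynomial map $q_1$ with $q_1(\hat u)$ in this neighborhood. By Theorem~\ref{thm:exist}, $\hat z$ has a polynomial extension $q_2$ at $(\hat x,q_1(\hat u))$. Then $q_2(x,q_1(u))$ is a polynomial extension of $\hat z$ at $\hat u$.
\end{proof}

\begin{cor}\label{cor:iff}
In the setting of Theorem~\ref{thm:one}, the following are equivalent.
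\begin{itemize}
\item[(a)] Condition \eqref{L} holds.
\item[(b)] Every admissible pair has a polynomial extension.
\item[(c)] $\mc{C}=\mc{F}$ for every polynomial $f$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem~\ref{thm:conv} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). Let $u\in\Sigma$ and $z_0\in Z(x)$, and take $f=\|z-z_0\|^2$. By Theorem~\ref{thm:one}(i), $u\in\mc{C}=\mc{F}$, so $y=z_0$. Thus every fiber that meets $\Sigma$ is a single point. It remains to prove that all fibers are connected.

Let $k(x)$ be the number of components of $Z(x)$. We show that $k$ is locally constant on $X$. If the fiber over $x_0$ misses $\Sigma$, this follows from Ehresmann's theorem for manifolds with boundary.

Otherwise $Z(x_0)=\{y_0\}$. By (G1), after permuting the $x_i$ and changing a sign, we may assume $\partial_{x_1}g(x_0,y_0)>0$. Write $x=(x_1,\bar x)$. In an open box around $(x_0,y_0)$, the set $\mc{U}$ is given by $x_1\ge\varphi(\bar x,z)$ for a smooth function $\varphi$. By compactness, the whole fiber over $x$ lies in this box when $x\in X$ is near $x_0$. Each component of $Z(x)$ then contains a local minimizer of $\varphi(\bar x,\cdot)$. Suppose there are two such minimizers $z'\ne z''$, with $\varphi(\bar x,z')\le\varphi(\bar x,z'')$. The fiber over $(\varphi(\bar x,z''),\bar x)$ meets $\Sigma$ at $z''$, and it also contains $z'$. This is a contradiction. So $k=1$ on $X$ near $x_0$.

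Every component of the compact set $X$ contains a point of $\partial X$. The fiber over that point meets $\Sigma$, so $k=1$ there. Hence $k\equiv1$.
\end{proof}

\begin{remark}
The proofs that $q$ fixes $\mc{R}$ in Theorem~\ref{thm:closure}, and $\Sigma$ in Theorem~\ref{thm:one}, use feasibility only on one-point fibers. These lie in $\mc{F}$. So the obstruction remains if $q$ is required to be feasible only on $\mc{F}$. It also remains for rational maps whose denominators have no zeros on $\mc{U}$.
\end{remark}

\section{Examples}\label{sc:ex}

\begin{exm}\label{ex:torus}
Let $n=p=3$, and let the upper level constraint be $\|x\|^2=1$. Take
\[
Z(x)=\{z: 1\le\|z\|^2\le4,\ (x^Tz)^2\le1/4\}.
\]
Each fiber is a solid torus. Since $z$ is never parallel to $x$, the LICQ holds everywhere. So Theorem~\ref{thm:conv} applies to all objectives. On the other hand, a continuous selection $q(x)\in Z(x)$ would give the nowhere zero tangent field $q-(x^Tq)x$ on the two-dimensional sphere, which is impossible. So no extension depending on $x$ alone exists.
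\end{exm}

\begin{exm}\label{ex:half}
Let $n=2$ and $p=1$, and consider
\[
\min_{x,y}\ y\quad\mathit{s.t.}\quad y\in\operatorname*{argmin}_z\{-z-z^2:\ 1-x_1^2-x_2^2-z^2\ge0,\ z-x_1\ge0\}.
\]
The set $\mc{U}$ is a half ball. With $r:=\sqrt{1-\|x\|^2}$, the fiber is $[\max(x_1,-r),\,r]$. Since $f(x,z)-f(x,r)=(r-z)(1+r+z)$, we have $S(x)=\{r\}$ and $F^*=0$.

The rim of the half ball is the curve
\[
u(\theta)=\big(\tfrac{1}{\sqrt2}\cos\theta,\ \sin\theta,\ \tfrac{1}{\sqrt2}\cos\theta\big).
\]
For $\cos\theta>0$, the fiber is a single point. If $q$ is a feasible polynomial map, then $q-y$ is analytic along the rim and vanishes on this arc. So $q$ fixes the whole rim, including
\[
\hat u=u(\pi)=(-1/\sqrt2,\ 0,\ -1/\sqrt2).
\]
Here $Z(\hat x)=[-1/\sqrt2,1/\sqrt2]$ satisfies Slater's condition, and the LICQ holds at the lower level minimizer $1/\sqrt2$. The point $\hat u$ is a KKT point, because $\partial_zf(\hat u)=\sqrt2-1>0$. It also minimizes $y$ on $\mc{U}$. Hence every relaxation in \cite{NWYZ} has the value $-1/\sqrt2<F^*$, whatever LME and cuts are used.

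In particular, the hypothesis $\hat u\notin\mc{R}$ in Theorem~\ref{thm:exist} cannot be weakened to the MFCQ at $\hat y$. The obstruction is stable. After a small quadratic perturbation of both constraints, the rim is still a connected analytic curve with an arc of one-point fibers.
\end{exm}

\begin{exm}\label{ex:two}
A generic perturbation can destroy extensions. Let $n=2$, $p=1$, $F=-y$, $f=z$, and
\[
g^0=(4-\|x\|^2-z^2)\big(\|x\|^2+(z-4)^2-1\big).
\]
The set $\{g^0\ge0\}$ is a ball of radius two, together with a ball of radius one above it. The map $q=0$ is feasible, and its cut $y\le0$ gives the exact value $F^*=0$.

Let $g$ be a generic quartic near $g^0$. Then $\mc{U}$ has a lower component $\mc{U}'$ and an upper component $\mc{U}''$, close to the two balls, and $F^*$ is close to $0$. The smooth map that equals $y$ on $\mc{U}'$ and $0$ on $\mc{U}''$ is still feasible. However, a maximizer of $x_1$ on $\mc{U}''$ lies in $\Sigma$. By Theorem~\ref{thm:one}(i) and connectedness, $u\mapsto(x,q(u))$ maps $\mc{U}''$ into itself for every feasible polynomial map $q$. So the lowest point of $\mc{U}''$ survives all cuts. It is a KKT point at which the LICQ holds, and its objective value is close to $-3$.
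\end{exm}

\begin{exm}
Extensions between different components can also be stable, so Theorem~\ref{thm:one}(iii) does not reduce to a connectedness condition. Let $n=2$, $p=1$ and $g^0=(\|u\|^2-1)(4-\|u\|^2)$, which defines a spherical shell. Fix a small $t>0$. For a quartic $g$ near $g^0$, write $g_z:=\partial_zg$ and put
\[
q:=y+Ag_z-\tfrac{8}{9}\,y\,g,\qquad A:=-\tfrac19(5-2\|u\|^2)-t .
\]
For $g=g^0$, the identity $(5-2\|u\|^2)^2=9-4g^0$ gives $q=-(y+tg^0_z)$. By symmetry and \eqref{push1}, $g^0(x,q)>0$ on the shell, except on the two circles where $g^0=g^0_z=0$.

Taylor's formula gives $g(x,q)=g+g_z(q-y)+K(q-y)^2$ with a polynomial $K$. Hence
\[
g(x,q)=\alpha g+\beta g_z^2,\qquad \beta:=A+KA^2,
\]
where the polynomials $\alpha$ and $\beta$ depend continuously on $g$. For $g=g^0$, on the two circles we have $K=\pm3$, $\alpha=1$ and $\beta=t\pm3t^2>0$. So, for all $g$ near $g^0$, both $\alpha$ and $\beta$ are positive on a fixed neighborhood of the circles. On the rest of $\mc{U}$, the inequality $g(x,q)>0$ persists by compactness. Thus $q$ is feasible. It is close to $-y$, so it exchanges the two components of $Z(0)$.
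\end{exm}

\section{Conclusions and discussions}\label{sc:con}

Lagrange multiplier expressions and polynomial extensions are governed by the same matrix $G$. Where the denominators are nonzero, the rows of an LME move feasible points inward. This is enough to reach every LICQ point in the same regular component of the fiber. Where a fiber shrinks to a point, every extension must fix that point, and polynomial identities spread this requirement over a Zariski closure. For generic constraints satisfying \eqref{M}, this is the only reason why a cut can fail to exist.

The set $\mc{R}$ does not depend on the objectives. It therefore identifies in advance the part of the relaxation that needs a different treatment, such as a separate branch. Raising the degree of the extensions does not help there.

Our construction gives no explicit degree bound, because it uses the Weierstrass theorem. It does not cover unbounded sets $\mc{U}$ or nonlinear lower level equations. For several constraints with disconnected or singular fibers, we do not have a complete criterion like Theorem~\ref{thm:one}(iii).

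\end{document}
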